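# Two-sided error estimates for regularization and discretization of control problems with bang-bang and singular arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares control problems with the constraint $|u|\le 1$ and no control cost, approximated by Tikhonov regularization and an arbitrary discretization. If the regularization parameter is at least twice the maximum-norm error of the adjoint state, the $L^1$-error of the control is at most four times its distance from the set of bang-bang controls.

The main result covers singular arcs and chattering. It concerns distributed control of the Poisson and heat equations with piecewise smooth targets, for small regularization parameters that dominate the adjoint error. We bound the control error by the distance of the computed control from the values $-1$, $u_s$, $1$. Here $u_s$ is the singular control, which is admitted on a prescribed compact set $K$ where the data are regular and $|u_s|<1$. Nothing is assumed about the solution, and the constant depends only on the dimension and on $\max_K|u_s|$. If the singular arcs lie in $K$, the estimator is also a lower bound, and minimizing it selects a quasi-optimal parameter among the admissible ones.

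**Keywords.** Optimal control, bang-bang control, singular arcs, Tikhonov regularization, a-posteriori error estimates, parameter-choice rule.

**AMS classification.** 49K20, 49M25, 49N45, 65N15

## 1 Introduction

This article asks how far a computed control is from a solution $u_0$ of the following problem: Minimize

$$J(u):=\frac12\|Su-z\|_Y^2 \tag{P}$$

over $U_{ad}:=\{u\in L^2(D): |u|\le 1 \text{ a.e.}\}$. Here $Y$ is a Hilbert space, $z\in Y$, and $S\in\mathcal L(L^2(D),Y)$ is typically the solution operator of a differential equation. In computations one replaces $S$ by an approximation $S_h$, chooses $\alpha>0$, and minimizes

$$\frac12\|S_hu-z\|_Y^2+\frac\alpha2\|u\|_{L^2(D)}^2 \tag{P$_{\alpha,h}$}$$

over $U_{ad}$, following the variational discretization of [12].

Let us summarize what is known. Estimates of the control error usually rest on the condition

$$\operatorname{meas}\{|p_0|\le\epsilon\}\le c\,\epsilon^\kappa\qquad\forall \epsilon>0 \tag{1.1}$$

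on the optimal adjoint state $p_0$, or on a related growth condition. A-priori estimates of this kind are given in [3, 4, 5, 18]. D. Wachsmuth [16] selected $\alpha$ by a discrepancy principle. In [17], which is our starting point, he proved under (1.1) that the rates known for $\alpha=0$ are retained if $\alpha$ is proportional to the $L^\infty$-discretization error, whatever the value of $\kappa$. A-posteriori estimates for fixed $\alpha>0$ are developed in [11]. For $\alpha=0$ they were obtained by Fuica [8] and by Fuica and Jork [9, 10]. Their bounds for the control involve the exponent and the constant in (1.1) or in a growth condition.

Two difficulties remain. First, these quantities depend on the unknown solution, so the estimates do not tell how accurate a given computation is. Second, (1.1) excludes singular arcs, that is, sets of positive measure on which $p_0=0$. These occur for open sets of targets, see Section 5. Already in one dimension they are typically entered through infinitely many switchings, which is Fuller's chattering phenomenon [19]. With singular arcs, regularization errors have been estimated under source conditions [3, 18], but we know of no a-posteriori estimate of the control error.

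We show that the error can be read off from the values of the computed control $v$ once $\alpha$ dominates the $L^\infty$-error $\delta$ of its adjoint state. For any $S$ and $\alpha\ge2\delta$, the $L^1$-error is at most $4\int_D(1-|v|)$. If $u_0$ is bang-bang, it is at least $\int_D(1-|v|)$, see Theorem 2.1.

On singular arcs this upper bound need not become small. For the Poisson and heat equations with piecewise smooth $z$, the optimal control takes only the values $-1$, $u_s$, $1$, where $u_s$ is computed directly from $z$. Our main result, Theorem 3.6, states

$$\int_D\operatorname{dist}(v,\{-1,u_s,1\})\le\|v-u_0\|_{L^1(D)}\le C\int_D\operatorname{dist}(v,\{-1,u_s,1\})+3\int_{D\setminus K}(1-|v|)$$

for $16\delta/\gamma\le\alpha\le\alpha_0$. Here $K$ is any compact set on which $|u_s|\le1-2\gamma$ and which avoids the singularities of $z$ and a specified part of the boundary. The constant $C$ depends only on $\gamma$ and the dimension, and $\alpha_0$ depends only on the data, $K$ and $\gamma$. If the singular arcs lie in $K$, the last integral is also bounded by the error. No source condition and no regularity of the switching set is required.

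The closest earlier result is due to von Daniels [3, Theorems 13 and 15]. For exact solutions of the regularized problem in the bang-bang case, he related the $L^1$-error to the measure of the inactive set. Theorem 2.1 is a version of his argument with explicit constants that absorbs the discretization error.

For Theorem 3.6 we use the energy method for compact supports in higher-order equations, see Bernis [1], and polynomial approximation by iteration over scales, as in [2]. Non-degeneracy has been used before to locate free boundaries a posteriori in obstacle problems [15]. That work relies on the maximum principle, which is not available for the fourth-order equation that arises here.

### Notation

We write $\|\cdot\|_s$ for the norm of $L^s(D)$, $(\cdot,\cdot)$ for the scalar product of $L^2(D)$, $|\omega|$ for the measure of a set $\omega$, and $\operatorname{proj}$ for the projection onto $[-1,1]$. In Section 3, the generic constant $c$ depends only on the dimension.

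### 1.1 Assumptions and preliminary results

Unless a differential equation is specified, $(D,\mu)$ is any finite measure space. We set

$$p(v):=S^*(Sv-z),\qquad J_\alpha(v):=J(v)+\frac\alpha2\|v\|_2^2,$$

and denote the minimization of $J_\alpha$ over $U_{ad}$ by $(\mathrm P_\alpha)$. Problem (P) has a solution $u_0$ by weak compactness. By strict convexity in the state, $y_0:=Su_0$ and $p_0:=p(u_0)$ are the same for all solutions.

In this abstract setting, bounds $u_c\pm\ell$ with $u_c,\ell\in L^\infty(D)$ and $\ell>0$ reduce to $\pm1$. One substitutes $u=u_c+\ell v$ and replaces $\mu$ by $\ell\mu$. The Tikhonov term then reads $\frac\alpha2\int(u-u_c)^2/\ell\,d\mu$.

### 1.2 Necessary optimality conditions

A control $u_0\in U_{ad}$ solves (P) if and only if $p(u_0)u_0=-|p(u_0)|$ a.e. Hence $|u_0|=1$ a.e. on $\{p_0\ne0\}$, and

$$(p_0,v-u_0)=\int_D|p_0|\,|v-u_0|\qquad\forall v\in U_{ad}. \tag{1.2}$$

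The solution of $(\mathrm P_{\alpha,h})$ satisfies $u_{\alpha,h}=\operatorname{proj}(-p_{\alpha,h}/\alpha)$, where $y_{\alpha,h}:=S_hu_{\alpha,h}$ and $p_{\alpha,h}:=S_h^*(y_{\alpha,h}-z)$.

### 1.3 Discretization error

The discretization enters the analysis through a single number.

**Definition 1.1.** Let $\alpha>0$ and $\delta\ge0$. A control $v$ is a *$\delta$-solution* of $(\mathrm P_\alpha)$ if $v=\operatorname{proj}(-q/\alpha)$ for some $q$ with $\|q-p(v)\|_\infty\le\delta$.

With $q=p_{\alpha,h}$, we see that $u_{\alpha,h}$ is a $\delta$-solution whenever

$$\delta\ge\|(S^*-S_h^*)(y_{\alpha,h}-z)\|_\infty+\|S^*(S-S_h)u_{\alpha,h}\|_\infty. \tag{1.3}$$

In the notation of [17], one may take $\delta=\delta_\infty(h)+\|S^*\|_{\mathcal L(Y,L^\infty(D))}\,\delta_2(h)$.

**Lemma 1.2.** *Let $v$ be a $\delta$-solution of $(\mathrm P_\alpha)$, and let $u_0$ solve (P). Then*

$$\|Sv-y_0\|_Y^2+\int_D|p_0|\,|v-u_0|\le\alpha(v,u_0-v)+\delta\|v-u_0\|_1.$$

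*Proof.* By (1.2), the left-hand side equals $(p(v),v-u_0)$, which is at most $(q,v-u_0)+\delta\|v-u_0\|_1$. The projection formula gives $(\alpha v+q,u_0-v)\ge0$. $\square$

## 2 Two-sided estimates for bang-bang controls

For measurable $\omega\subset D$ and $v\in U_{ad}$ we define

$$\eta_b(v;\omega):=\int_\omega(1-|v|),\qquad\eta_b(v):=\eta_b(v;D).$$

For $a,b\in[-1,1]$, both $(1-a)(1+b)$ and $(1+a)(1-b)$ are non-negative. Thus $|a-b|\le1-ab$, and therefore

$$a(b-a)+|a-b|\le1-a^2\le2(1-|a|). \tag{2.1}$$

**Theorem 2.1.** *Let $v$ be a $\delta$-solution of $(\mathrm P_\alpha)$ with $\alpha>\delta$. Then every solution $u_0$ of (P) satisfies*

$$\|Sv-y_0\|_Y^2+(\alpha-\delta)\|v-u_0\|_1\le2\alpha\,\eta_b(v).$$

*In particular, $\|v-u_0\|_1\le4\eta_b(v)$ for $\alpha\ge2\delta$. If $u_0$ is bang-bang, then also $\eta_b(v)\le\|v-u_0\|_1$.*

*Proof.* Insert (2.1) with $a=v(x)$ and $b=u_0(x)$ into Lemma 1.2. If $|u_0|=1$, then $1-|v|\le|v-u_0|$. $\square$

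**Remark 2.2.** No such estimate holds for $\delta$-solutions with $\alpha<\delta$. Let $S$ be the inverse Dirichlet Laplacian in dimension at most three, and let $z=0$, so that $u_0=0$. A rapidly oscillating $v$ with values $\pm1$ satisfies $\|p(v)\|_\infty\le\delta-\alpha$. It is a $\delta$-solution with $q=-\alpha v$, and yet $\eta_b(v)=0$ and $\|v-u_0\|_1=|D|$. The scale $\alpha\sim\delta$ of [17] is thus the threshold at which the computed control starts to reveal its own error.

## 3 Two-sided estimates in the presence of singular arcs

### 3.1 Setting

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. We treat two cases together, both with $Y=L^2(D)$:

- **(E)** $D=\Omega$, $\Sigma=\partial\Omega$, $A=-\Delta$.
- **(H)** $D=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times[0,T]$, $A=\partial_t-\Delta$.

The state $y=Su$ is the weak solution of $Ay=u$ with $y=0$ on $\Sigma$, and with $y(\cdot,0)=0$ in case (H). Since $S$ is injective, $u_0$ is unique. The adjoint state solves $A^*p(v)=Sv-z$. It vanishes on $\Sigma$, and at $t=T$ in case (H).

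**Assumption 1.** There is a closed set $\Gamma\subset\bar D$ of measure zero with the following properties.

(a) The target $z\in L^2(D)$, its spatial derivatives up to order two, and in case (H) also $\partial_tz$ are continuous on $\bar D\setminus\Gamma$.

(b) In case (H), $\bar\Omega\times\{0\}\subset\Gamma$.

(c) Either $\Sigma\subset\Gamma$, or $\Omega$ is a rectangular box and $z=0$ on $\Sigma\setminus\Gamma$.

This assumption concerns only the data. Every piecewise smooth target satisfies it if $\Gamma$ is the union of $\partial D$ and the interfaces. On $\bar D\setminus\Gamma$ we define the *singular control* $u_s:=Az$. We further set

$$\eta_s(v):=\int_D\operatorname{dist}(v,\{-1,u_s,1\})=\int_D\min(1-|v|,\,|v-u_s|).$$

Let $L:=AA^*$, so that $L=\Delta^2$ in case (E) and $L=\Delta^2-\partial_t^2$ in case (H). Then $Lp(v)=v-u_s$ in $D\setminus\Gamma$.

We introduce the remaining notation for (H). In case (E), the variable $t$ is omitted throughout. For $\xi=(x_0,t_0)$ let

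$$B_r(\xi):=\{|x-x_0|<r,\ |t-t_0|<r^2\},\qquad B_r:=B_r(0),$$

$$w_{\xi,r}(x,t):=r^{-4}w(x_0+rx,t_0+r^2t).$$

The sets $B_r(\xi)$ are the balls of the metric $\max(|x-x'|,|t-t'|^{1/2})$. We have $|B_r|=r^N|B_1|$ with $N=n$ in case (E) and $N=n+2$ in case (H). The Euclidean dimension of $D$ is denoted by $m$. The *weight* of a monomial $x^\beta t^j$ or a derivative $\partial_x^\beta\partial_t^j$ is $|\beta|+2j$. Note that $Lw_{\xi,r}(x,t)=(Lw)(x_0+rx,t_0+r^2t)$.

### 3.2 Local properties of adjoint states

We begin with standard interior estimates.

**Lemma 3.1.** *Let $w\in L^1(B_1)$ and $f:=Lw\in L^\infty(B_1)$.*

1. *We have $w=w_1+w_2$ with $\|w_1\|_{L^\infty(B_1)}\le c\|f\|_{L^\infty(B_1)}$ and $Lw_2=0$.*
2. *If $f=0$, then $w$ is smooth and $\|w\|_{C^5(\bar B_{3/4})}\le c\|w\|_{L^1(B_1)}$.*
3. *The derivatives of $w$ of weight at most four belong to $L^2_{loc}(B_1)$, and*
$$\|w\|_{C^1(\bar B_{3/4})}\le c\,(\|w\|_{L^1(B_1)}+\|f\|_{L^\infty(B_1)}).$$

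*Proof.* Solve $A\phi=f$ and $A^*w_1=\phi$ in $B_1$ with zero Dirichlet values. In case (H), use zero initial and final values, respectively. The maximum principle for $A$ and $A^*$ gives the first claim.

Both factors of $L$ are hypoelliptic, hence so is $L$. The second claim then follows from the closed graph theorem.

Next apply the interior $L^s$-estimates for $A$ and $A^*$, see [13], first to $\phi$ and then to $w_1$ and its derivatives of weight at most two. They bound the derivatives of $w_1$ of weight at most four in $L^s_{loc}$ in terms of $\|f\|_{L^\infty(B_1)}$, for every $1<s<\infty$. In particular $w_1\in W^{2,s}_{loc}$ in all variables, and this space embeds into $C^1$ for $s>m$. Together with the first two claims this proves the third. $\square$

We call $B_d(\xi)$ *regular* if $\xi\in D$, the closure of the ball does not meet $\Gamma$, and, if $\Sigma\not\subset\Gamma$, all edges of the box $\Omega$ are longer than $2d$. A regular ball can leave $D$ only through faces of the box or through $\{t=T\}$. We extend functions from $B_d(\xi)\cap D$ to $B_d(\xi)$ by odd reflection in these faces, keeping the same symbols.

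**Lemma 3.2.** *Let Assumption 1 hold, and let $B_d(\xi)$ be regular. Then $Lp(v)=v-u_s$ in $B_d(\xi)$ for all $v\in U_{ad}$. For $r\le d$, the set $B_r(\xi)\cap D$ is convex, and*

$$\int_{B_r(\xi)}|p(v)|\le2^m\int_{B_r(\xi)\cap D}|p(v)|. \tag{3.1}$$

*Moreover, $y_0=z$ and $u_0=u_s$ a.e. on $\{p_0=0\}\subset D$. In particular, $u_0\in\{-1,u_s,1\}$ a.e. in $D$.*

*Proof.* The set $B_r(\xi)\cap D$ is the intersection of $B_r(\xi)$ with at most $m$ mutually orthogonal half-spaces containing $\xi$. Each reflection maps the outer part of the ball into the inner part. This gives convexity and (3.1).

Odd reflection in a spatial face preserves the state and adjoint equations, because of the Dirichlet conditions. It also preserves $Az=u_s$, since $z$ vanishes on that face. This proves the equation in case (E), and for $t<T$ in case (H).

To pass $t=T$, take a spatial test function $\phi$ and set $a(t):=\int p(v)\phi\,dx$. Then $a(T)=0$, and

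$$a''=\int\big(p(v)\Delta^2\phi-(v-u_s)\phi\big)\,dx$$

is square integrable up to $T$. The odd extension of $a$ is therefore of class $H^2$, and the equation holds across $t=T$.

Finally, a weak partial derivative of a function vanishes a.e. on the zero set of that function. By Lemma 3.1 we may apply this repeatedly to $p_0$ in $D\setminus\Gamma$. It yields $A^*p_0=0$ and $Lp_0=0$ a.e. on $\{p_0=0\}$. $\square$

The next lemma shows that the optimal adjoint state cannot be small on a ball without vanishing at its center.

**Lemma 3.3.** *For every $\gamma\in(0,1]$ there is $c_1=c_1(n,\gamma)>0$ with the following property. Let $w\in L^1(B_r(\xi))$ satisfy $|Lw|\le2$ and $w\,Lw\le-\gamma|w|$ a.e. in $B_r(\xi)$. If $w(\xi)\ne0$, then*

$$\int_{B_r(\xi)}|w|\ge c_1r^4|B_r|.$$

*Proof.* By Lemma 3.1, $w$ is continuous. For $s\le r$ let $\psi(s):=\|w_{\xi,s}\|_{L^1(B_1)}$. Suppose that $\psi(s)\le1$. The function $g:=w_{\xi,s}$ satisfies the hypotheses on $B_1$, and $\|g\|_{C^1(\bar B_{3/4})}\le c$.

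If $|g|=a$ at a point of $B_{3/4}$, then $|g|\ge a/2$ on a subset of $B_{3/4}$ of measure at least $a^m/c$. Hence

$$\|g\|_{L^\infty(B_{3/4})}\le c\,\psi(s)^{1/(m+1)}. \tag{3.2}$$

Fix $\zeta\in C_c^\infty(B_{3/4})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$. Let $X_0$, $X_1$, $X_2$ be the $L^2(B_{3/4})$-norms of $g$, $\zeta\nabla_xg$, $\zeta^2\Delta g$. Integration by parts gives $X_1^2\le X_0X_2+cX_0X_1$, and so $X_1^2\le2X_0X_2+cX_0^2$. With Young's inequality we get

$$\int\zeta^4g\,\Delta^2g=\int\Delta(\zeta^4g)\,\Delta g\ge X_2^2-cX_2(X_1+X_0)\ge-cX_0^2.$$

In case (H) we have in addition

$$-\int\zeta^4g\,\partial_t^2g=\int\zeta^4(\partial_tg)^2-\frac12\int\partial_t^2(\zeta^4)\,g^2\ge-cX_0^2.$$

Therefore $\gamma\int_{B_{1/2}}|g|\le-\int\zeta^4g\,Lg\le cX_0^2$. Using (3.2), we obtain

$$\psi(s/2)=2^{N+4}\int_{B_{1/2}}|g|\le\frac c\gamma\,\psi(s)^{1+1/(m+1)}.$$

Consequently there is $\epsilon=\epsilon(n,\gamma)\in(0,1]$ such that $\psi(s)\le\epsilon$ implies $\psi(s/2)\le\epsilon$. If $\psi(r)\le\epsilon$, the mean value of $|w|$ over $B_{2^{-k}r}(\xi)$ is $O(2^{-4k})$, which forces $w(\xi)=0$. The claim follows with $c_1=\epsilon/|B_1|$. $\square$

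Adjoint states need not have bounded fourth derivatives. The following substitute suffices.

**Lemma 3.4.** *Let $\|w\|_{L^1(B_d(\xi))}\le\Lambda$ and $|Lw|\le2$ in $B_d(\xi)$. There are $r_0=r_0(n,d,\Lambda)\in(0,d/4]$ and $c_2=c_2(n)$ such that for every $r\le r_0$ we have $w_{\xi,r}=P+R$ on $B_1$, where $P$ is a polynomial of degree at most four, $R$ is of class $C^1$, and $|R|,|\nabla R|\le c_2$. The gradient is taken in all $m$ variables.*

*Proof.* Let $\mathcal P$ be the space of polynomials $P$ with $LP=0$ whose monomials have weight at most four. It is invariant under our dilations. For $r\le d/2$ set

$$\varphi(r):=\min_{P\in\mathcal P}\|w_{\xi,r}-P\|_{L^\infty(B_1)}.$$

By Lemma 3.1, $\varphi(d/2)$ is bounded in terms of $n$, $d$, $\Lambda$.

Take a minimizing $P$ and split $w_{\xi,r}-P=w_1+w_2$ as in Lemma 3.1. Then $|w_1|\le c$ and $|w_2|\le\varphi(r)+c$. Let $Q$ consist of the terms of weight at most four in the Taylor expansion of $w_2$ at the origin. Since $LQ=(Lw_2)(0)=0$, we have $Q\in\mathcal P$. For $\lambda\le1/2$, the second part of Lemma 3.1 gives $|w_2-Q|\le c\lambda^5(\varphi(r)+1)$ on $B_\lambda$. Hence

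$$\varphi(\lambda r)\le c\lambda\,\varphi(r)+c\lambda^{-4}.$$

Fix $\lambda=\lambda(n)$ with $c\lambda\le1/2$. Iteration yields $\varphi(\lambda^kd/2)\le2^{-k}\varphi(d/2)+c$. Intermediate radii are covered by $\varphi(sr)\le s^{-4}\varphi(r)$ for $s\in[\lambda,1]$. Thus $\varphi(2r)\le c$ for all $r\le r_0$, with a suitable $r_0$.

Now apply the third part of Lemma 3.1 to $w_{\xi,2r}-P$, where $P$ is minimizing, and rescale $B_{1/2}$ to $B_1$. $\square$

A function of this form can leave a neighborhood of zero only through a transition region of comparable measure. This holds however large the polynomial part is.

**Lemma 3.5.** *Let $\omega\subset\mathbb R^m$ be open and convex with diameter at most $3$. Let $g=P+R$, where $P$ is a polynomial of degree at most four, $R\in C^1(\omega)$, and $|R|,|\nabla R|\le H$. Let $b\in(0,1]$, and suppose that $|g(\xi^*)|\ge b$ for some $\xi^*\in\omega$. Then*

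$$|\omega\cap\{|g|<b\}|\le\tau^{-m}\,|\omega\cap\{b/2<|g|<b\}|,\qquad\tau:=\frac b{70(1+H)}.$$

*Proof.* Restrict $g$ to the part in $\omega$ of a ray starting at $\xi^*$, parametrized by arc length $s$. Each component of $\{|g|<b\}$ on this ray is an interval $I=(s_0,s_0+l)$ with $s_0\ge0$, $l\le3$ and $|g(s_0)|=b$.

On $I$ we have $|P|\le1+H$. Markov's inequality states that $\sup_I|P'|\le2k^2l^{-1}\sup_I|P|$ for polynomials of degree at most $k$. It gives

$$|g'|\le\frac{32(1+H)}l+H\le\frac{35(1+H)}l\qquad\text{on }I.$$

Thus $b/2<|g|<b$ on $(s_0,s_0+\tau l)$. Furthermore,

$$\int_{s_0}^{s_0+\tau l}s^{m-1}\,ds=\tau\int_0^l(s_0+\tau s)^{m-1}\,ds\ge\tau^m\int_Is^{m-1}\,ds.$$

Sum over the components and integrate over all directions, using polar coordinates centered at $\xi^*$. $\square$

### 3.3 The error estimate

We can now prove the main result. For a compact set $K$ we write $\sigma_K:=\int_{D\setminus K}(1-|u_0|)$. This number vanishes if $\{p_0=0\}\subset K$ up to a null set.

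**Theorem 3.6.** *Consider case (E) or (H) under Assumption 1. Let $\gamma\in(0,1/2]$, and let $K\subset\bar D\setminus\Gamma$ be compact with $|u_s|\le1-2\gamma$ on $K$. Then there are $C=C(n,\gamma)$ and $\alpha_0=\alpha_0(D,z,\Gamma,K,\gamma)>0$ such that*

$$\|v-u_0\|_1+\frac1\alpha\|Sv-y_0\|_Y^2\le C\,\eta_s(v)+3\,\eta_b(v;D\setminus K) \tag{3.3}$$

*for every $\delta$-solution $v$ of $(\mathrm P_\alpha)$ with $16\delta/\gamma\le\alpha\le\alpha_0$. Conversely, every $v\in U_{ad}$ satisfies*

$$\eta_s(v)\le\|v-u_0\|_1,\qquad\eta_b(v;D\setminus K)\le\|v-u_0\|_1+\sigma_K. \tag{3.4}$$

*Proof.* Set

$$e:=|v-u_0|,\qquad\rho:=\min(1-|v|,|v-u_s|),\qquad W:=\int_D|p_0|\,e.$$

Lemma 3.2 gives $\rho\le e$. Together with $1-|v|\le e+1-|u_0|$ this proves (3.4).

For (3.3), let $q$ be as in Definition 1.1. We use the representatives of $p(v)$ and $p_0$ that are continuous on $D\setminus\Gamma$. After changing $q$ and $v$ on a null set, the relations in Definition 1.1 hold everywhere on $D\setminus\Gamma$.

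*Step 1: Reduction to the points that wrongly appear singular.* Define

$$Z:=\{\xi\in K\cap D:\ |v(\xi)-u_s(\xi)|<\gamma/4\},\qquad F:=Z\cap\{p_0\ne0\}.$$

We estimate $\theta:=v(u_0-v)+e$ on four subsets of $D$.

- On $D\setminus K$, inequality (2.1) gives $\theta\le2(1-|v|)$.
- On $K\setminus Z$ we have $\rho\ge\frac\gamma4(1-|v|)$, so (2.1) gives $\theta\le8\rho/\gamma$.
- On $Z\setminus F$ we have $u_0=u_s$ a.e. and $1-|v|>\gamma/4$, so $\theta\le2e=2\rho$.
- On $F$ we use $\theta\le2e\le4$.

Lemma 1.2 now yields

$$\frac1\alpha\big(\|Sv-y_0\|_Y^2+W\big)+\Big(1-\frac\delta\alpha\Big)\|e\|_1\le\frac8\gamma\eta_s(v)+2\eta_b(v;D\setminus K)+4|F|.$$

Since $\delta/\alpha\le1/32$, it suffices to prove

$$|F|\le\frac W{4\alpha}+C'(n,\gamma)\,\eta_s(v). \tag{3.5}$$

*Step 2: A covering at the scale $\alpha^{1/4}$.* By compactness there is $d>0$ such that for every $\xi\in K\cap D$ the ball $B_d(\xi)$ is regular and $|u_s-u_s(\xi)|\le\gamma/16$ on $B_d(\xi)\cap D$. In particular, $|u_s|\le1-\gamma$ on $B_d(\xi)$. On this ball, Lemma 3.2 gives

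$$|Lp(v)|\le2,\qquad|Lp_0|\le2,\qquad p_0\,Lp_0=-|p_0|-p_0u_s\le-\gamma|p_0|. \tag{3.6}$$

Because $U_{ad}$ is bounded, (3.1) bounds $\|p(v)\|_{L^1(B_d(\xi))}$ by a number $\Lambda$ that depends only on $D$ and $z$. Take $c_1$, $c_2$, $r_0$ from Lemmas 3.3 and 3.4. Define $M=M(n,\gamma)$, $\alpha_0$ and $r$ by

$$\frac{3\gamma}8\,2^{-m}c_1M=4\cdot3^N,\qquad\alpha_0:=\frac{r_0^4}M,\qquad r:=(M\alpha)^{1/4}\le r_0.$$

Choose a maximal family of points $\xi_i\in F$ whose mutual distances are at least $r$. The finitely many balls $B_r(\xi_i)$ cover $F$. The balls $B_{r/2}(\xi_i)$ are disjoint, so each point lies in at most $3^N$ of the balls $B_r(\xi_i)$.

Fix $i$. On the convex set $\omega_i:=B_r(\xi_i)\cap D$ consider

$$g:=-\frac{p(v)}\alpha-u_s(\xi_i).$$

As $\delta/\alpha\le\gamma/16$, we have

$$\Big|-\frac q\alpha-u_s-g\Big|\le\frac\gamma8\qquad\text{on }\omega_i. \tag{3.7}$$

At a point where $|g|<\gamma/2$, this gives $|q|/\alpha<1-3\gamma/8$, hence $v=-q/\alpha$. Therefore

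$$1-|v|>\frac{3\gamma}8,\qquad|v-u_s|\ge|g|-\frac\gamma8\qquad\text{on }\omega_i\cap\{|g|<\gamma/2\}. \tag{3.8}$$

On $Z$ we have $|v|<1$, so $v=-q/\alpha$ there as well. Then (3.7) shows

$$F\cap\omega_i\subset\omega_i\cap\{|g|<\gamma/2\}. \tag{3.9}$$

*Step 3: Balls on which $v$ appears singular everywhere.* Suppose that $|g|<\gamma/2$ on all of $\omega_i$. Since $|u_0|=1$ where $p_0\ne0$, (3.8) gives $|p_0|e\ge\frac{3\gamma}8|p_0|$ a.e. on $\omega_i$. By the definition of $F$ we have $p_0(\xi_i)\ne0$. Using (3.1), (3.6) and Lemma 3.3, we find

$$\int_{\omega_i}|p_0|\,e\ge\frac{3\gamma}8\,2^{-m}c_1r^4|B_r|=4\cdot3^N\alpha\,|B_r|.$$

Hence

$$|F\cap\omega_i|\le\frac1{4\cdot3^N\alpha}\int_{\omega_i}|p_0|\,e. \tag{3.10}$$

*Step 4: The remaining balls.* Suppose that $|g|\ge\gamma/2$ at some point of $\omega_i$. The affine map that takes $B_r(\xi_i)$ to $B_1$ preserves convexity and ratios of measures. It transforms $g$ into $-M\,p(v)_{\xi_i,r}-u_s(\xi_i)$. The Euclidean diameter of $B_1$ is less than $3$.

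By Lemma 3.4, we may therefore apply Lemma 3.5 with $H=c_2M$ and $b=\gamma/2$. The resulting $\tau$ depends only on $n$ and $\gamma$. By (3.8), we have $\rho\ge\gamma/8$ wherever $\gamma/4<|g|<\gamma/2$. With (3.9) we conclude

$$|F\cap\omega_i|\le\tau^{-m}\,|\omega_i\cap\{\gamma/4<|g|<\gamma/2\}|\le\frac{8\tau^{-m}}\gamma\int_{\omega_i}\rho. \tag{3.11}$$

Each $i$ satisfies (3.10) or (3.11). Summing over $i$ and using the overlap bound proves (3.5) with $C'=8\cdot3^N\tau^{-m}/\gamma$. $\square$

The theorem also locates the singular set. On the symmetric difference of the computable set $Z$ and the set $K\cap\{p_0=0\}$ we have $e\ge\gamma/4$ a.e. The measure of this difference is thus at most $4/\gamma$ times the right-hand side of (3.3).

The coupling of $\alpha$ and $\delta$ can be traded for an additional term. The resulting bound applies to any admissible control, however it was computed.

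**Corollary 3.7.** *With $K$, $\gamma$, $C$, $\alpha_0$ as in Theorem 3.6, all $v\in U_{ad}$ and $\alpha\in(0,\alpha_0]$ satisfy*

$$\|v-u_0\|_1\le C\,\eta_s(v)+3\,\eta_b(v;D\setminus K)+\frac{16(C+4)}{\gamma\alpha}\Big(J_\alpha(v)-\min_{U_{ad}}J_\alpha\Big).$$

*Proof.* We use the penalization from Ekeland's variational principle [7]. Let $\delta:=\gamma\alpha/16$, and let $v'$ minimize $J_\alpha+\delta\|\cdot-v\|_1$ over $U_{ad}$. The optimality condition reads $v'=\operatorname{proj}(-(p(v')+\delta\chi)/\alpha)$ with $|\chi|\le1$, so $v'$ is a $\delta$-solution. Moreover, $\delta\|v'-v\|_1\le J_\alpha(v)-J_\alpha(v')$. Apply (3.3) to $v'$, and use that $\eta_s$ and $\eta_b$ are Lipschitz continuous in $L^1(D)$ with constant one. $\square$

Finally, the bound (3.3) can certify every tolerance, even if the singular arcs are not contained in any admissible $K$.

**Proposition 3.8.** *Let Assumption 1 hold, and let $\epsilon>0$. Then $K$ and $\gamma$ can be chosen from the data and $\epsilon$ alone such that the following holds. If $v_k$ are $\delta_k$-solutions of $(\mathrm P_{\alpha_k})$ with $\alpha_k\to0$ and $\delta_k/\alpha_k\to0$, then for large $k$ estimate (3.3) applies to $v_k$, and its right-hand side is less than $\epsilon$.*

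*Proof.* Let

$$K:=\{\xi\in\bar D:\ \operatorname{dist}(\xi,\Gamma)\ge\gamma,\ |u_s(\xi)|\le1-2\gamma\}.$$

By Lemma 3.2, $\sigma_K\le\int_{D\setminus K}\max(0,1-|u_s|)$. By dominated convergence, we can fix $\gamma$ such that this integral is less than $\epsilon/3$.

Lemma 1.2 implies

$$\|Sv_k-y_0\|_Y^2+\alpha_k\|v_k-u_0\|_2^2\le\alpha_k(u_0,u_0-v_k)+2\delta_k|D|.$$

Hence $Sv_k\to y_0$. Since $S$ is injective, $v_k\rightharpoonup u_0$. Dividing the inequality by $\alpha_k$ then shows $v_k\to u_0$ in $L^2(D)$. The right-hand side of (3.3) therefore tends to $3\sigma_K<\epsilon$. $\square$

## 4 Regularization parameter choice

A two-sided estimate lets us compare the actual errors for different values of $\alpha$. The following rule does not use the value of $C$.

**Theorem 4.1.** *In the setting of Theorem 3.6, let $\mathcal A\subset(0,\alpha_0]$ be finite and non-empty. For each $\alpha\in\mathcal A$, let $v_\alpha$ be a $\delta_\alpha$-solution of $(\mathrm P_\alpha)$ with $16\delta_\alpha\le\gamma\alpha$. Let $\hat\alpha$ minimize $\eta_s(v_\alpha)+\eta_b(v_\alpha;D\setminus K)$ over $\mathcal A$. Then*

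$$\|v_{\hat\alpha}-u_0\|_1\le\max(C,3)\Big(2\min_{\alpha\in\mathcal A}\|v_\alpha-u_0\|_1+\sigma_K\Big).$$

*Proof.* Apply (3.3) to $v_{\hat\alpha}$, use the minimality of $\hat\alpha$, and apply (3.4) to $v_\alpha$. $\square$

For $\sigma_K=0$, the rule is thus as good, up to a constant, as a choice from $\mathcal A$ made with knowledge of $u_0$. No comparison with parameters below the threshold $16\delta_\alpha/\gamma$ is claimed.

The discrepancy measure of [16, 17] equals $\alpha\int_D|u_{\alpha,h}|(1-|u_{\alpha,h}|)$ for our bounds. If $u_s=0$, it lies between $\frac\alpha2\eta_s(u_{\alpha,h})$ and $\alpha\eta_s(u_{\alpha,h})$. In this sense $\eta_s$ extends that quantity to general singular controls.

We return to the abstract setting of Section 2. There, $\eta_b$ also limits what any method can achieve with a given discretization accuracy.

**Theorem 4.2.** *Let $\mu$ be non-atomic, and let $S_h$ have finite rank. Put $v:=u_{\alpha,h}$ and $w:=S_hv-z$, and assume $\alpha\int_D(1-v^2)<\|w\|_Y^2$. Then there are operators $S_\pm\in\mathcal L(L^2(D),Y)$ with*

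$$S_\pm v=S_hv,\qquad\|(S_\pm^*-S_h^*)w\|_\infty\le2\alpha,$$

*for which (P) has unique solutions $u_\pm$. These are bang-bang, and $\|u_+-u_-\|_1=2\eta_b(v)$.*

*Proof.* Write $v=s|v|$ with $|s|=1$. Let $V$ be the finite-dimensional span of $v$ and the range of $S_h^*$. Set $\lambda_0:=|v|$ and $\lambda_1:=\lambda_2:=(1-|v|)/2$.

We use Lyapunov's convexity theorem in the form given in [6]: for finitely many integrable functions $f$, there is a partition $D=D_0\cup D_1\cup D_2$ with $\int_{D_j}f=\int_D\lambda_jf$ for all these $f$ and all $j$. We apply it to $1$, $\phi$ and $s\phi$, where $\phi$ runs through a basis of $V$. The controls

$$u_\pm:=s\chi_{D_0}\pm(\chi_{D_1}-\chi_{D_2})$$

are bang-bang, and they satisfy $u_\pm-v\perp V$ and $\|u_+-u_-\|_1=2\eta_b(v)$.

Define

$$S_\pm u:=S_hu+\alpha\,(v-u_\pm,u)\,\frac w{\|w\|_Y^2}.$$

Then $S_\pm v=S_hv$ and $(S_\pm^*-S_h^*)w=\alpha(v-u_\pm)$. Furthermore,

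$$S_\pm u_\pm-z=\Big(1-\frac\alpha{\|w\|_Y^2}\int_D(1-v^2)\Big)w.$$

The adjoint state of $u_\pm$ is therefore a positive multiple of $S_\pm^*w=\nu-\alpha u_\pm$, where $\nu:=p_{\alpha,h}+\alpha v\in V$.

The projection formula gives $\nu v=-|\nu|$. Since $(\nu,u_\pm)=(\nu,v)=-\|\nu\|_1$, also $\nu u_\pm=-|\nu|$ a.e. Hence $u_\pm\,S_\pm^*w=-|\nu|-\alpha<0$ a.e. By Section 1.2, $u_\pm$ is the unique solution. $\square$

Both operators satisfy (1.3) with $\delta=2\alpha$. A method that knows only $S_h$, $z$ and this bound therefore cannot guarantee an error below $\eta_b(u_{\delta/2,h})$. On the other hand, if (1.3) holds for $\alpha=2\delta$, Theorem 2.1 guarantees the error $4\eta_b(u_{2\delta,h})$. The choice $\alpha\sim\delta$ is optimal in this sense, up to a factor four in the error and in the parameter, without condition (1.1).

## 5 Application to an elliptic optimal control problem

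### 5.1 Targets that produce singular arcs

Consider case (E) with $\Gamma=\partial\Omega$. Let $z\in C^2(\bar\Omega)$ have no zeros on $\partial\Omega$, and assume that $|\Delta z|<1$ on

$$K:=\{x\in\bar\Omega:\ |z(x)|\le(S1)(x)\}.$$

The function $S1$ is continuous and vanishes on $\partial\Omega$, so $K$ is a compact subset of $\Omega$. The maximum principle gives $|y_0|\le S1$. By Lemma 3.2, the set $\{p_0=0\}$ lies in $K$ up to a null set. Thus $\sigma_K=0$. Under these conditions on the data alone, Theorem 3.6 yields

$$\tfrac12\big(\eta_s(v)+\eta_b(v;\Omega\setminus K)\big)\le\|v-u_0\|_1\le\max(C,3)\big(\eta_s(v)+\eta_b(v;\Omega\setminus K)\big)$$

for all $\delta$-solutions with $16\delta/\gamma\le\alpha\le\alpha_0$, where $2\gamma=1-\max_K|\Delta z|$ (and $\gamma=1/2$ if $K$ is empty).

Suppose in addition that $\epsilon:=\|z\|_{C^2(\bar\Omega)}$ is small. Then $|u_s|\le1/2$, and $J(u_0)\le J(0)$ implies $\|p_0\|_1\le c_\Omega\epsilon$. By Lemma 3.3, $p_0$ vanishes at all points whose distance from $\partial\Omega$ exceeds $c_\Omega'\epsilon^{1/(n+4)}$. Near $\partial\Omega$ we have $|u_0|=1$.

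For this open set of targets, the solution has both a bang-bang region and a singular region, and (1.1) fails for every $\kappa>0$. For $n=1$ and constant $z$, this is Fuller's problem.

### 5.2 Finite element discretization

Let $\Omega$ be a convex polygon or polyhedron, let $z$ be bounded, and let $S_h$ be the Galerkin approximation by linear finite elements. By the maximum principle, (1.3) holds with

$$\delta=\|(S-S_h)(y_{\alpha,h}-z)\|_\infty+\|S1\|_\infty\,\|(S-S_h)u_{\alpha,h}\|_\infty.$$

Both errors belong to Poisson problems with known right-hand sides. They can be bounded by the pointwise residual estimator of [14], as in [17]. On quasi-uniform meshes they tend to zero uniformly in $\alpha$.

One can therefore refine until the bound for $\delta$ is at most $\gamma\alpha/16$, evaluate (3.3), and decrease $\alpha$ if the result is too large. Under Assumption 1, and with $K$ and $\gamma$ from Proposition 3.8, this loop reaches any prescribed tolerance, provided that $\alpha$ and $\delta/\alpha$ are driven to zero.

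## 6 Conclusion

When the regularization parameter dominates the maximum-norm error of the adjoint state, the values of the computed control bound its $L^1$-error. For bang-bang solutions the bound is two-sided, with constants $1$ and $4$, for any linear operator $S$. For the Poisson and heat equations with piecewise smooth targets and small $\alpha$, it extends to singular arcs with arbitrary switching structure. The upper bound needs no assumption on the solution. The lower bound carries the term $\sigma_K$, which vanishes when the singular arcs lie in $K$.

The constant $C$ obtained from the proof grows as $\gamma\to0$, and we have not evaluated $C$ or $\alpha_0$ numerically. It remains open whether a two-sided estimate holds when the singular arcs approach points at which $|u_s|=1$.
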